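# CONVEXITY FROM MONOTONE SUBDIFFERENTIALS WITHOUT A MEAN VALUE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that a lower semicontinuous function from a real Banach space to $\mathbb R\cup\{+\infty\}$ is convex exactly when its Clarke subdifferential is monotone. Ekeland's principle is applied once on each side of a point where convexity fails, and the two resulting inequalities are added. The argument also covers every subdifferential that agrees with the usual one on convex functions and satisfies Fermat's rule under convex Lipschitz perturbations.

## 1. Introduction

Monotonicity of the Clarke subdifferential characterizes the convex functions among the lower semicontinuous ones. This was proved by Poliquin [9] in finite dimensions and by Correa, Jofré and Thibault [2] in reflexive spaces. The general Banach space case is due to Luc [8] and to Correa, Jofré and Thibault [3]. Both of these proofs rest on a form of Zagrodny's approximate mean value theorem [12]. Luc obtains the form he needs from a sequence of penalized problems, normalizes the function in three steps, and then applies it twice, the second time at a point supplied by the first. Ivanov and Zlateva [6] replace the mean value theorem by barrier functions and a limiting lemma. With these they prove two intermediate results: subgradients define affine minorants when the subdifferential is monotone (compare Jules and Lassonde [7]), and the supremum of these affine functions is at least the function.

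The proof given here needs no mean value theorem, no barrier function and neither of these intermediate results. We take a thin neighborhood of a segment on which convexity fails, cut it in two at the offending point, and apply Ekeland's principle once on each piece. Both problems carry the same penalty, a multiple of the distance to the whole segment. The penalty therefore cancels when the two subgradient inequalities are added, and its subgradients never have to be estimated. Every parameter is chosen once, no limit is taken, and infinite values need no separate treatment.

The use of Ekeland's principle with the distance to a segment comes from [12], and it also appears in [7], [8]. Comparing the slopes of two adjacent chords is the classical argument on the real line. What we have not found in earlier work is the cut into two pieces with a common penalty. For completeness we also derive Rockafellar's maximality theorem [10], the second theorem of [8]. That derivation is a variant of the arguments in [5], [7], [8], and we claim no novelty for it.

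## 2. Preliminaries

Let $X$ be a real Banach space with dual $X^*$, and let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. Where $f(x)$ is finite, the Clarke subdifferential is
$$\partial f(x)=\{x^*\in X^*:\langle x^*,v\rangle\le f^\uparrow(x;v)\text{ for all }v\in X\},$$
with
$$f^\uparrow(x;v)=\sup_{\varepsilon>0}\ \limsup_{\substack{(y,\alpha)\to(x,f(x))\\ \alpha\ge f(y),\ t\downarrow0}}\ \inf_{\|u-v\|\le\varepsilon}\frac{f(y+tu)-\alpha}{t}.$$
Elsewhere $\partial f(x)$ is empty. The map $\partial f$ is *monotone* if
$$\langle x^*,y-x\rangle+\langle y^*,x-y\rangle\le0\qquad\text{whenever }x^*\in\partial f(x),\ y^*\in\partial f(y).$$

We use two standard properties of $\partial f$ (see [1, Section 2.9] and [11]), both of which the earlier proofs also use.

**(C)** If $f$ is convex and $f(x)$ is finite, then $x^*\in\partial f(x)$ if and only if $\langle x^*,z-x\rangle\le f(z)-f(x)$ for all $z\in X$.

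**(F)** If $h:X\to\mathbb R$ is convex and Lipschitz and $f+h$ has a finite local minimum at $x$, then some $x^*\in\partial f(x)$ satisfies $\langle x^*,z-x\rangle\ge h(x)-h(z)$ for all $z\in X$.

Property (F) is Fermat's rule $0\in\partial f(x)+\partial h(x)$ written out. We also use Ekeland's principle [4] in the following form.

**(E)** Let $C\subset X$ be closed, and let $\psi:C\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, bounded below, and finite at $u\in C$. For every $\varepsilon>0$ there is $x\in C$ with $\psi(x)\le\psi(u)$ that minimizes $\psi+\varepsilon\|\cdot-x\|$ on $C$.

Finally, a lower semicontinuous $\psi:X\to\mathbb R\cup\{+\infty\}$ is bounded below on the closed $r$-neighborhood of a given segment when $r>0$ is small. Indeed, by compactness the segment lies in an open set $\{\psi>m\}$ with $m\in\mathbb R$, and hence so does such a neighborhood.

**LEMMA 2.1.** *Let $C\subset X$ be closed and let $g:X\to\mathbb R$ be convex and Lipschitz. Suppose that $f+g$ is bounded below on $C$, positive on the boundary of $C$, and zero at some point of $C$. Then for every $\varepsilon>0$ there are $x\in C$ and $x^*\in\partial f(x)$ such that $(f+g)(x)\le0$ and*
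$$\langle x^*,z-x\rangle\ge g(x)-g(z)-\varepsilon\|z-x\|\qquad\text{for all }z\in X.$$

PROOF. By (E), some $x\in C$ with $(f+g)(x)\le0$ minimizes $f+g+\varepsilon\|\cdot-x\|$ on $C$. This point is not on the boundary of $C$, so it is a local minimizer in $X$. Apply (F) with $h=g+\varepsilon\|\cdot-x\|$. ∎

## 3. Monotone and maximal monotone subdifferentials

**THEOREM 3.1.** *A lower semicontinuous function $f:X\to\mathbb R\cup\{+\infty\}$ is convex if and only if $\partial f$ is monotone.*

PROOF. If $f$ is convex, monotonicity follows by adding two inequalities from (C).

Suppose that $f$ is not convex. Then there are points $a=b-se$, $b$ and $c=b+te$, with $\|e\|=1$ and $s,t>0$, and a real number $\gamma$ such that
$$\frac{tf(a)+sf(c)}{s+t}<\gamma<f(b).$$
The first inequality says that $f(a)$ and $f(c)$ are finite and that
$$p:=\frac{\gamma-f(a)}{s}\ >\ q:=\frac{f(c)-\gamma}{t}.$$
By the Hahn–Banach theorem, choose $e^*\in X^*$ with $\|e^*\|=\langle e^*,e\rangle=1$, and put $\ell(z)=\langle e^*,z-b\rangle$. The lower semicontinuous functions
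$$f_1=f-\gamma-p\ell,\qquad f_2=f-\gamma-q\ell$$
are positive at $b$ and satisfy $f_1(a)=f_2(c)=0$.

Let $d$ be the distance to $[a,c]$. Fix $r>0$ so small that $f_1$ and $f_2$ are positive on the closed ball $B$ with center $b$ and radius $3r$, and bounded below on $T=\{d\le r\}$. Then fix $K>0$ such that $f_i+Kr>0$ on $T$ for $i=1,2$. Consider the closed sets
$$C_1=\{z\in T:\ell(z)\le-r\},\qquad C_2=\{z\in T:\ell(z)\ge r\}.$$
Since $a,c\notin B$, we have $s,t>3r$, so $a\in C_1$ and $c\in C_2$. Thus $f_i+Kd$ is bounded below on $C_i$ and vanishes at a point of $C_i$.

It is also positive at every boundary point $z$ of $C_i$. If $d(z)=r$, this follows from the choice of $K$. Otherwise $|\ell(z)|=r$. A point $w\in[a,c]$ with $\|z-w\|\le r$ then satisfies $\|w-b\|=|\ell(w)|\le2r$, so $z\in B$ and $f_i(z)>0$.

Fix $\varepsilon>0$ with $\varepsilon\operatorname{diam}T<r(p-q)$. Apply Lemma 2.1 on $C_1$ with $g=Kd-\gamma-p\ell$, and on $C_2$ with $g=Kd-\gamma-q\ell$. We obtain $x\in C_1$, $y\in C_2$, $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$ with
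$$\langle x^*,y-x\rangle\ge p\big(\ell(y)-\ell(x)\big)+K\big(d(x)-d(y)\big)-\varepsilon\|x-y\|,\tag{1}$$
$$\langle y^*,x-y\rangle\ge q\big(\ell(x)-\ell(y)\big)+K\big(d(y)-d(x)\big)-\varepsilon\|x-y\|.\tag{2}$$
Add these inequalities. The terms in $K$ cancel, and $\ell(y)-\ell(x)\ge2r$, so
$$\langle x^*,y-x\rangle+\langle y^*,x-y\rangle\ge2r(p-q)-2\varepsilon\operatorname{diam}T>0.$$
Hence $\partial f$ is not monotone. ∎

One more application of the lemma gives maximality.

**THEOREM 3.2.** *If $f$ is proper, convex and lower semicontinuous, then $\partial f$ is maximal monotone.*

PROOF. Monotonicity was shown above. Given $x\in X$ and $x^*\in X^*\setminus\partial f(x)$, we must find $y$ and $y^*\in\partial f(y)$ with $\langle y^*-x^*,x-y\rangle>0$. By (C), or by properness if $f(x)=+\infty$, there are $a\in X$ and $\delta>0$ such that
$$\gamma:=f(a)-\langle x^*,a-x\rangle+\delta\|a-x\|<f(x).$$
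Let $d$ be the distance to $[a,x]$, and put
$$g(z)=Kd(z)-\gamma-\langle x^*,z-x\rangle+\delta\|z-x\|.$$
Then $(f+g)(a)=0<(f+g)(x)$. Choose first $r>0$ small and then $K>0$ large, so that $f+g$ is bounded below on $C=\{d\le r\}$ and positive on its boundary. Lemma 2.1 with $\varepsilon=\delta/2$ gives $y$ and $y^*\in\partial f(y)$ such that $(f+g)(y)\le0$ and, taking $z=x$,
$$\langle y^*-x^*,x-y\rangle\ge Kd(y)+\tfrac{\delta}{2}\|x-y\|.$$
Since $(f+g)(x)>0$, we have $y\ne x$, and the right side is positive. ∎

## 4. Final remarks

The definition of $\partial f$ entered only through (C) and (F), so both theorems hold for any subdifferential with these two properties. This includes the whole class considered in [8, Section 4]. There one assumes agreement with convex analysis, $0\in\partial f(x)$ at a local minimizer $x$, and $\partial(f+h)\subset\partial f+\partial h$ for convex Lipschitz $h$. The first assumption is (C), and the three together give (F).

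The implication from monotonicity to convexity used (F) alone, and only for the given $f$. It therefore also covers the feasible subdifferentials of [6]. Their axioms give (F) with $\partial f(x)$ replaced by the set $\bar\partial f(x)$ of weak\* limits of sequences $x_n^*\in\partial f(x_n)$ with $x_n\to x$. Weak\* convergent sequences are bounded, so the monotonicity inequality passes to the limit. Thus $\bar\partial f$ is monotone whenever $\partial f$ is, and our proof applied to $\bar\partial f$ gives [6, Theorem 2].

The same proof handles the upper directional derivative $f'(x;v)=\limsup_{t\downarrow0}(f(x+tv)-f(x))/t$, defined where $f(x)$ is finite. In the situation of (F), convexity of $h$ gives $f'(x;z-x)\ge h(x)-h(z)$. So for nonconvex $f$, inequalities (1) and (2) hold with $f'(x;y-x)$ and $f'(y;x-y)$ on the left, and their sum is positive. For convex $f$ such a sum is never positive, because $f'(x;y-x)\le f(y)-f(x)$. This recovers the equivalence, noted in [8], between monotonicity of $f'$ and monotonicity of $\partial f$ for lower semicontinuous functions on Banach spaces.
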